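# Finite-Sample Limits of Isotonic Multivariate Probability Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrator that fuses the scores of $M$ classifiers is often required to be isotonic, that is, coordinate-wise non-decreasing on the whole score space. It is then judged by comparing predictions with label frequencies on boxes of that space. This paper determines when the two requirements can be met together from finite data, assuming that the true calibrating function is itself continuous and isotonic. For $M=2$ and arbitrary score distributions, the minimax box error is $n^{-1/2}$ up to logarithms. For $M\ge3$ it is at least $1/4$ at every sample size, so no isotonic method asymptotically beats a constant prediction in the worst case. For $M\ge3$ and score densities bounded by a constant $\rho>1$, it is $n^{-1/(M-1)}$ up to logarithms. Unrestricted methods attain $n^{-1/2}$ up to logarithms in all three cases. We also identify the continuous calibration tests that an isotonic method can pass, together with mean and slope calibration, uniformly over score distributions. These are all such tests when $M=2$, and exactly those isotonic in the scores when $M\ge3$.

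## 1 Introduction

Decisions based on classifiers need reliable class membership probabilities. Multivariate probability calibration obtains them by mapping the scores of $M$ trained classifiers to one probability. Since a higher score should never lower this probability, the map is often required to be isotonic.

When $M=1$, isotonic regression is a standard solution [Zadrozny and Elkan, 2002], and it has distribution-free calibration guarantees [Rossellini *et al.*, 2026]. For several classifiers, Wang and Liu [2020] enforce isotonicity on the entire domain with Bernstein polynomials and prove universal consistency. They work out the case $M=2$, regard larger $M$ as a direct extension, and evaluate their method on grid cells of the score space.

Consistency does not say how much data is needed. Without isotonicity, the cell-wise evaluation is easy to pass, because histogram binning does so at rate $n^{-1/2}$ on a fixed grid. If the true calibrating function is isotonic, an isotonic function with zero error also exists. This paper asks whether a nearly as good isotonic function can be *learned*.

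There are three contributions. Firstly, we find the minimax box error of isotonic methods up to logarithms (Theorems 1 and 2). Isotonicity is nearly free for two classifiers, although the class of isotonic decision rules has infinite VC dimension. For three classifiers no distribution-free rate exists, even if each classifier is perfectly calibrated. For bounded densities and $M\geq3$, the exponent is $1/(M-1)$.

Secondly, we characterize the continuous calibration tests that isotonic methods can pass together with mean and slope calibration (Theorem 5).

Thirdly, we show that finitely many isotonic tests can be passed with a sample size logarithmic in their number, under any distribution (Theorem 3). This gives an isotonic fusion that competes with each of $M$ classifiers, with a sample size logarithmic in $M$ (Corollary 1).

Vectors are boldfaced and ordered coordinate-wise. We write $\mathbb I_A$ or $\mathbb I\{\cdot\}$ for indicators, $\mu(h)$ for $\int h\,\mathrm d\mu$, and $\operatorname{clip}$ for truncation to $[0,1]$. Throughout, $n\ge3$ and $L\triangleq\log n$. Unless called absolute, the positive constants $c,C$ may depend on $M$ and on the density bound $\rho$.

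## 2 Problem Formulation

The data $\mathcal D_n$ are $n$ independent copies of $(\mathbf S,Y)\in[0,1]^M\times\{0,1\}$. The score vector $\mathbf S$ has an unknown distribution $\mu$, and the calibrating function is $f(\mathbf s)\triangleq\mathbb P[Y=1|\mathbf S=\mathbf s]$.

Let $\mathcal F$ be the set of continuous isotonic functions $[0,1]^M\to[0,1]$. Let $\mathcal P_M$ be the set of distributions with $f\in\mathcal F$, and $\mathcal P_{M,\rho}$ the subset in which $\mu$ has a density at most $\rho$. An *isotonic learner* is any procedure that maps $\mathcal D_n$ to an isotonic Borel function $\hat g:[0,1]^M\to[0,1]$.

A *box* is a product of intervals, which may be open, closed, half-open or single points. The *box error* of a calibrator $g$ is

$$\Delta(g)\triangleq\sup_{R\text{ box}}\big|\mathbb E[(Y-g(\mathbf S))\,\mathbb I_R(\mathbf S)]\big|. \tag{1}$$

This is a grid-free form of the cell-wise evaluation, with predictions averaged over a cell and cells weighted by their probability.

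More generally, an *audit* is a Borel function $\varphi:[0,1]^M\times[0,1]\to[-1,1]$, and its *violation* is

$$V_\varphi(g)\triangleq\mathbb E\big[\varphi(\mathbf S,g(\mathbf S))\,(Y-g(\mathbf S))\big]. \tag{2}$$

Every audit has $V_\varphi(f)=0$. The audits $\pm1$ and $\pm p$, where $p$ denotes the second argument, test mean and slope calibration. An audit is *isotonic* if $\varphi(\cdot,p)$ is isotonic for every $p$.

A finite family $\mathcal A$ of audits is *passable* if some isotonic learner satisfies

$$\sup_{\mathcal P_M}\ \mathbb E\max_{\varphi\in\mathcal A}V_\varphi(\hat g)\to0\qquad(n\to\infty). \tag{3}$$

All families are taken to contain the zero audit, so the maximum is nonnegative.

A *randomized isotonic calibrator* draws an isotonic function afresh for each prediction, and Eq. (2) is averaged over the draw. Its mean is an isotonic function with the same violation for every audit that does not depend on $p$.

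## 3 Related Work

### 3.1 Isotonic Calibration

Zhong and Kwok [2013] impose isotonicity on the training points, and Wang and Liu [2020] impose it everywhere. The consistency theorem of the latter holds for each fixed distribution, so it is compatible with our uniform lower bounds.

Han *et al.* [2019] obtain rates for multivariate isotonic regression in squared error under lattice designs and densities bounded above and below. Estimating $f$ in this sense is hard for restricted and unrestricted learners alike. For the box error, only the restricted learner has a difficulty.

### 3.2 Multicalibration and Omniprediction

Eq. (1) is multiaccuracy with respect to boxes [Kim *et al.*, 2019], and Eq. (2) includes multicalibration [Hébert-Johnson *et al.*, 2018]. Such conditions yield predictors that are good for many losses at once [Gopalan *et al.*, 2023]. Near-optimal sample sizes are known for unrestricted predictors [Okoroafor *et al.*, 2025; Gibbs and Tibshirani, 2025; Noarov and Roth, 2026]. Bateni *et al.* [2026] preserve a monotone link in a single-index model. We know of no earlier minimax rates or characterization under isotonicity in several scores.

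Several of our tools are standard. Lemma 1 is the usual game-based reduction [Gupta *et al.*, 2022; Haghtalab *et al.*, 2023]. Lemma 3 uses chaining for monotone sets as in Dudley [1982]. The lower bounds use unseen points as in Devroye *et al.* [1996, Chapter 7]. Theorem 3 makes isotonic the boosting of Hébert-Johnson *et al.* [2018] and the two-point forecasts of Foster [1999] and Gupta *et al.* [2022].

## 4 Methodology

We first reduce many audits to one weighted audit at a time.

**Lemma 1.** *Let $\mathcal A$ be finite. Suppose that for each convex combination $w$ of its members we are given a possibly randomized calibrator $g_w$ with $V_w(g_w)\le\epsilon$. From $n$ fresh samples one can form a mixture $\bar g$ of these calibrators with*

$$\mathbb E\max_{\varphi\in\mathcal A}V_\varphi(\bar g)\le\epsilon+\sqrt{8\log|\mathcal A|/n}.$$

*Proof.* At round $t$, let $w_t$ be the exponentially weighted combination of the audits, and put $g_t=g_{w_t}$. Give $\varphi$ the gain

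$$x_{t,\varphi}=\varphi(\mathbf S_t,g_t(\mathbf S_t))(Y_t-g_t(\mathbf S_t))\in[-1,1],$$

averaged over the randomization of $g_t$. The regret bound for exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2] is

$$\max_\varphi\sum_tx_{t,\varphi}\le\sum_tx_{t,w_t}+\sqrt{2n\log|\mathcal A|}.$$

The conditional mean of $x_{t,\varphi}$ given the past is $V_\varphi(g_t)$. Hence $\mathbb E x_{t,w_t}\le\epsilon$, and Hoeffding's lemma gives

$$\mathbb E\max_\varphi\sum_t\big(V_\varphi(g_t)-x_{t,\varphi}\big)\le\sqrt{2n\log|\mathcal A|}.$$

Take $\bar g$ uniform on $g_1,\dots,g_n$. □

For audits that do not depend on $p$, an unrestricted learner can take $g_w=\mathbb I\{w>0\}$ and $\epsilon=0$. An isotonic learner must instead nearly maximize $\mu(w\mathbb I_U)$ over *up-sets* $U$, the sets with an isotonic indicator, without knowing $\mu$. The next lemma shows that it suffices to consider sets built locally from functions of $M-1$ variables.

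Call a set *simple* if it is a finite union of boxes. A *cylinder set* is the union or the intersection of simple up-sets $C_1,\dots,C_M$, where membership in $C_i$ does not depend on $s_i$. The empty set and the cube are cylinder sets. Write ${\uparrow}A$ and ${\downarrow}A$ for upward and downward closures. They are simple when $A$ is simple.

**Lemma 2.** *Let $w$ be a linear combination of box indicators, $P=\{w>0\}$ and $N=\{w\le0\}$. For a simple up-set $U$, define*

$$U'={\uparrow}(U\cap P),\qquad U^*=[0,1]^M\setminus{\downarrow}(N\setminus U'). \tag{4}$$

*Then $U^*$ is a simple up-set and $w\mathbb I_{U^*}\ge w\mathbb I_U$ everywhere. On every box contained in $P$ or in $N$, the set $U^*$ coincides with a cylinder set.*

*Proof.* We have $U'\subset U$, with equality on $P$, and $U^*\supset U'$, with equality on $N$. This gives the inequality.

Let $Q=\prod_iI_i\subset N$. On $Q$, the set $U^*$ equals ${\uparrow}(U\cap P)$, whose generators lie outside $Q$. If $\mathbf z\notin Q$ and $\mathbf z\le\mathbf s\in Q$, then some $z_i$ lies below the whole interval $I_i$. Thus $U^*$ coincides on $Q$ with $\bigcup_iC_i$, where

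$$C_i=\{\mathbf s:\ \text{some }\mathbf z\in U\cap P\text{ has }z_i\text{ below }I_i\text{ and }z_l\le s_l\text{ for all }l\ne i\}.$$

If $Q\subset P$, apply the same argument with the order reversed to ${\downarrow}(N\setminus U')$ and take complements. □

We call $U^*$ *saturated* for $w$. The proposed learner uses three independent samples of size $n$, which changes only constants.

1. **Net.** Partition each axis into *net intervals*. For $M=2$, these are the observed values of that score in the first sample, as singletons, and the gaps they leave. For $M\ge3$, use $n$ intervals of equal length. A *net box* is a box whose sides are unions of net intervals. Let $\mathcal A$ consist of $0$ and $\pm\mathbb I_R$ for all net boxes $R$.
2. **Response.** Let $\mu_n$ be the empirical distribution of the second sample of scores. Given $w$, maximize $\mu_n(w\mathbb I_U)$ over simple up-sets $U$, and set $g_w=\mathbb I_{U^*}$.
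3. **Average.** Apply Lemma 1 to the third sample and output the mean $\hat g$ of $\bar g$.

The output is an average of up-set indicators, so it is isotonic on the entire cube.

### 4.1 Convergence Rates

Put $\gamma\triangleq1/\max(2,M-1)$ and $D\triangleq\mu_n-\mu$. For a net box $Q$, define

$$\psi(Q)\triangleq\sup\{|D(A\cap R)|:\ A\text{ a cylinder set},\ R\subset Q\text{ a net box}\}.$$

We use the relative Vapnik–Chervonenkis inequality [Boucheron *et al.*, 2005, Theorem 5.1]. For any distribution and a class of fixed VC dimension, with probability at least $1-1/n$ every member $B$ satisfies

$$|\mathbb P_n(B)-\mathbb P(B)|\le C\big(\sqrt{\mathbb P(B)L/n}+L/n\big). \tag{5}$$

**Lemma 3.** *With probability at least $1-1/n$, every net box $Q$ satisfies the following.*

*(I) If $M=2$, then $\psi(Q)\le C(\sqrt{\mu(Q)L/n}+L/n)$.*

*(II) If $M\ge3$ and $\mu$ has density at most $\rho$, then $\psi(Q)\le C\big(L\operatorname{vol}(Q)^{1-\gamma}(L/n)^\gamma+L/n\big)$.*

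*Proof.* (I) Each $A\cap R$ is a union of at most two disjoint boxes, so Eq. (5) applies.

(II) Fix a net box $R$ of volume $v$. For $1\le2^k\le n$, cut each side of $R$ into $2^k$ equal parts. Approximate each $C_i$ in the definition of $A$ from inside by the sub-boxes it contains, and from outside by those it meets. Taking the corresponding unions or intersections gives

$$A_{k-1}^-\subset A_k^-\subset A\cap R\subset A_k^+,\qquad A_{-1}^-\triangleq\emptyset.$$

Each approximation of $C_i$ is an up-set of an $(M-1)$-dimensional grid of side $2^k$. There are at most $(2^k+1)^{2^{k(M-2)}}$ such up-sets. On each diagonal of that grid, at most one cell meets both $C_i$ and its complement. Hence $\operatorname{vol}(A_k^+\setminus A_k^-)\le M^22^{-k}v$.

The sets $E$ of the form $A_k^-\setminus A_{k-1}^-$ or $A_k^+\setminus A_k^-$ therefore have probability at most $C2^{-k}v$, and their number is at most $\exp(C2^{k(M-2)}L)$. Apply Bernstein's inequality with a union bound over $E$, $k$ and the at most $n^{2M}$ net boxes. With probability at least $1-1/n$,

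$$|D(E)|\le b_k\triangleq C\Big(\sqrt{v2^{k(M-3)}L/n}+2^{k(M-2)}L/n\Big).$$

Since $b_k$ is non-decreasing in $k$, telescoping gives

$$|D(A\cap R)|\le(k+2)b_k+C2^{-k}v.$$

If $vn<L$, take $k=0$ to get $CL/n$. Otherwise take the largest $k$ with $2^{k(M-1)}\le vn/L$. Then $k\le CL$, $b_k\le C2^{-k}v$, and $2^{-k}v\le2v^{1-\gamma}(L/n)^\gamma$. □

**Theorem 1.** *Suppose that the distribution lies in $\mathcal P_2$, or in $\mathcal P_{M,\rho}$ with $M\ge3$. Then the proposed learner satisfies*

$$\mathbb E\,\Delta(\hat g)\le C(\log n)^{3/2}\,n^{-\gamma}. \tag{6}$$

*Proof.* We show that on the event of Lemma 3,

$$|D(w\mathbb I_U)|\le\epsilon\triangleq CL^{3/2}n^{-\gamma} \tag{7}$$

for all $w=\sum_Ra_R\mathbb I_R$ with net boxes $R$ and $\sum_R|a_R|\le1$, and all $U$ saturated for $w$. The idea is that $U$ can be complicated only where $w$ changes sign, and there $w$ is small.

(I) NESTED PARTITIONS. Let $m_i$ be the $i$-th marginal of $\mu$ if $M=2$, and Lebesgue measure otherwise. For a net interval $H$ on axis $i$, let $e_R(H)$ be $0$, $1$ or $2$ according as $H$ lies below, inside or above the $i$-th side of $R$. The function

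$$F_i(H)=\tfrac14\Big[m_i(\text{points below }H)+\tfrac12m_i(H)+\sum_R|a_R|e_R(H)\Big]$$

is non-decreasing, with values in $[0,3/4]$. At level $j\ge0$, merge the net intervals that have the same value of $\lfloor2^jF_i\rfloor$. This gives at most $2^j$ intervals, each of which splits into at most two at the next level.

For a level-$j$ interval $I$, let $\nu_i(I)$ be the sum of $|a_R|$ over those $R$ whose $i$-th side has a non-constant indicator on $I$. Then

$$\nu_i(I)\le4\cdot2^{-j},\qquad\sum_I\nu_i(I)\le2,\qquad m_i(I)\le8\cdot2^{-j}\ \text{ unless }I\text{ is one net interval}. \tag{8}$$

The first and third bounds follow by comparing $F_i$ at the two ends of $I$. The second holds because a side has two endpoints. A single net interval has $\nu_i(I)=0$.

A level-$j$ *cell* is a product $Q=\prod_iI_i$ of level-$j$ intervals. Put $\tau(Q)=\sum_i\nu_i(I_i)$.

(II) DECOMPOSITION. Call a cell *active* if it meets each of $P$, $N$, $U$ and $U^c$. By Lemma 2, $U$ coincides with a cylinder set on every inactive cell.

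On an active cell $Q$, write $w=b+\sum' a_R\mathbb I_R$, where $\sum'$ runs over the boxes whose indicator is not constant on $Q$. We have $\sum'|a_R|\le\tau(Q)$. Because $Q$ meets both $P$ and $N$, also $|b|\le\tau(Q)$. Hence $|w|\le2\tau(Q)$ on $Q$, and each inactive child $Q'$ of $Q$ satisfies

$$|D(w\mathbb I_{U\cap Q'})|\le2\tau(Q)\psi(Q).$$

Choose $J$ with $2^J\le n^\gamma<2^{J+1}$. Starting from the cube, subdivide active cells down to level $J$. An active level-$J$ cell contributes at most

$$2\tau(Q)\big(\mu(Q)+\mu_n(Q)\big)\le2\tau(Q)\big(2\mu(Q)+\psi(Q)\big).$$

Writing $\mathcal Q_j$ for the set of active level-$j$ cells, we obtain

$$|D(w\mathbb I_U)|\le\psi([0,1]^M)+C\sum_{j=0}^J\sum_{Q\in\mathcal Q_j}\tau(Q)\psi(Q)+4\sum_{Q\in\mathcal Q_J}\tau(Q)\mu(Q). \tag{9}$$

The first term covers the case in which the cube is inactive.

(III) TWO SCORES. If $\nu_i(I)>0$, the strip over $I$ has probability at most $8\cdot2^{-j}$ and contains at most $2^j$ cells. By Cauchy–Schwarz, the sum of $\sqrt{\mu(Q)}$ over this strip is at most $\sqrt8$. Thus Eq. (8) gives

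$$\sum_{Q\in\mathcal Q_j}\tau(Q)\sqrt{\mu(Q)}\le C,\qquad\sum_{Q\in\mathcal Q_j}\tau(Q)\le C2^j,\qquad\sum_{Q\in\mathcal Q_j}\tau(Q)\mu(Q)\le C2^{-j}.$$

By Lemma 3, Eq. (9) is at most $C\big((J+1)\sqrt{L/n}+2^JL/n+2^{-J}\big)$. This proves Eq. (7) for $M=2$.

(IV) THREE OR MORE SCORES. Each diagonal of the level-$j$ grid has at most one cell that meets both $U$ and $U^c$, so $|\mathcal Q_j|\le M2^{j(M-1)}$. By Eq. (8) and $1/n\le2^{-j}$, every cell has $\tau(Q)\le C2^{-j}$ and $\operatorname{vol}(Q)\le C2^{-jM}$. The double sum in Eq. (9) is therefore at most

$$C\sum_{j=0}^J2^{j(M-2)}\Big[L^{1+\gamma}n^{-\gamma}2^{-jM(1-\gamma)}+\frac Ln\Big]\le CL^{1+\gamma}n^{-\gamma}.$$

Here we used $M(1-\gamma)-(M-2)=1-\gamma\ge1/2$ and $2^{J(M-2)}/n\le n^{-\gamma}$. The last term of Eq. (9) is at most $C2^{-2J}$. Since $\gamma\le1/2$, Eq. (7) follows.

(V) CONCLUSION. By Lemma 2, $g_w$ is itself an empirical maximizer. For every simple up-set $U$, Lemma 2 and Eq. (7) give

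$$\mu(w\mathbb I_U)\le\mu(w\mathbb I_{U^*})\le\mu_n(w\mathbb I_{U^*})+\epsilon\le\mu_n(wg_w)+\epsilon\le\mu(wg_w)+2\epsilon.$$

Each closed up-set $\{f\ge\theta\}$ is a decreasing limit of simple up-sets, obtained by rounding its points down to finer dyadic grids and taking upward closures. Since $f=\int_0^1\mathbb I\{f\ge\theta\}\,\mathrm d\theta$, we get $V_w(g_w)=\mu(wf)-\mu(wg_w)\le2\epsilon$.

Lemma 1 now bounds the expected maximal error over net boxes by $2\epsilon+C\sqrt{L/n}$. Failure of the event of Lemma 3 adds $1/n$.

Finally, a box differs from a net box within at most $2M$ strips over non-singleton net intervals. For $M\ge3$, each strip has probability at most $\rho/n$. For $M=2$, each strip misses the first sample, so the largest strip probability has expectation at most $C/\sqrt n$ by Eq. (5). □

### 4.2 Lower Bounds

An isotonic calibrator cannot decrease in the last score. The label frequency can nevertheless decrease in it, if the other scores account for the difference. To reproduce such a decrease, the learner has to discover how they do so.

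**Theorem 2.** *Every isotonic learner satisfies the following.*

*(I) If $M\ge3$, then $\sup_{\mathcal P_M}\mathbb E\Delta(\hat g)\ge1/4$.*

*(II) If $M\ge3$, the supremum is at least $1/28$ even over distributions in $\mathcal P_M$ with $\mathbb E[Y|S_i]=S_i$ for every $i$.*

*(III) If $M\ge3$ and $\rho>1$, then $\sup_{\mathcal P_{M,\rho}}\mathbb E\Delta(\hat g)\ge c\,n^{-1/(M-1)}$.*

*(IV) If $M=2$, then $\sup_{\mathcal P_2}\mathbb E\Delta(\hat g)\ge c\,n^{-1/2}$.*

*Proof.* We begin with a construction for $M\geq 3$. Take compact boxes $Z_1,\dots,Z_T\subset[0,1]^{M-1}$, called *sites*, such that points of different sites are incomparable. Take intervals $I^+$ and $I^-$, with $I^+$ entirely *below* $I^-$. Let $\lambda_t^\pm$ be uniform on $Z_t\times I^\pm$. Single points are allowed as sites and as intervals.

Draw independent fair signs $\xi_1,\dots,\xi_T$. Given these, an observation comes from site $t$ with probability $q$. In that case $\mathbf S\sim\lambda_t^{\xi_t}$, and $Y=1$ with probability $p_0+\delta\xi_t$. The remaining probability, if any, has a distribution that does not depend on the signs.

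Let $\mathbf a_t$ be the lower corner of $Z_t$. For small $\eta>0$, the function

$$f(\mathbf s)=p_0-\delta+2\delta\max_{t:\,\xi_t=+1}\ \min_{i<M}\ \operatorname{clip}\Big(1+\frac{s_i-a_{t,i}}\eta\Big) \tag{10}$$

lies in $\mathcal F$ and equals $p_0+\delta\xi_t$ on site $t$. An empty maximum is zero.

If no observation comes from site $t$, the likelihood does not involve $\xi_t$, so $\xi_t$ remains fair given the data. Moreover, isotonicity gives

$$\lambda_t^+(\hat g)\le\lambda_t^-(\hat g). \tag{11}$$

Now let $p_0=\delta=1/2$. Let $B$ be a box containing the sites, such that $R^\pm=B\times I^\pm$ carry no other probability. Then

$$2\Delta(\hat g)\ge\mu\big((f-\hat g)(\mathbb I_{R^+}-\mathbb I_{R^-})\big)=q\sum_tx_t,$$

where $x_t=1-\lambda_t^+(\hat g)$ if $\xi_t=+1$, and $x_t=\lambda_t^-(\hat g)$ otherwise. Every $x_t$ is nonnegative. For an unseen site, its conditional mean is at least $1/2$ by Eq. (11). Averaging over the signs,

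$$\mathbb E\Delta(\hat g)\ge\frac{Tq}4\,\mathbb P[\text{site 1 is unseen}]. \tag{12}$$

Some choice of signs attains at least this average.

(I) Since $M-1\ge2$, there are arbitrarily many pairwise incomparable points. Use them as sites, put $q=1/T$, and let $T\to\infty$ in Eq. (12).

(II) It suffices to treat $M=3$, since further scores can repeat the first. Take point sites in $B=[1/3,2/3]^2$, with $I^+=\{1/3\}$ and $I^-=\{2/3\}$. Each site then has one point $\mathbf z\in[1/3,2/3]^3$ with a deterministic label $y$. Give it weight $1$. For each coordinate $i$, add two companion points whose $i$-th coordinate is $z_i$:

- one has its other coordinates equal to $1$, label $1$, and weight $3z_i-y\in[0,2]$;
- the other has its other coordinates equal to $0$, label $0$, and weight $2-(3z_i-y)$.

Each site with its companions has weight $7$, whatever its sign. Divide all weights by $7T$. Among the point $\mathbf z$ and its two $i$-companions, the positive fraction is $z_i$. Also, $S_i=1$ forces $Y=1$ and $S_i=0$ forces $Y=0$. Thus $\mathbb E[Y|S_i]=S_i$.

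No positive point lies below a negative point. So Eq. (10), with all positive points as corners and the minimum taken over all three coordinates, supplies $f\in\mathcal F$. The companions lie outside $R^\pm$. Count a site as unseen when its companions are unseen too. Then Eq. (12) gives $(1-1/T)^n/28$, and we let $T\to\infty$.

(III) Put $d=M-1$ and choose $\kappa\in(0,1)$ with $1/(1-\kappa^d)\le\rho$. Let $B=[1-\kappa,1]^d$, $m=\lceil n^{1/d}\rceil$ and $h=\kappa/(2m)$. Some $T\ge m^{d-1}/d$ vectors $\mathbf k\in\{1,\dots,m\}^d$ have the same coordinate sum. They give pairwise incomparable sites

$$\prod_{i=1}^d\big[1-\kappa+(2k_i-1)h,\ 1-\kappa+2k_ih\big].$$

Take $I^+=[0,1/2)$, $I^-=[1/2,1]$ and $q=h^d/2$, so that each occupied box has density one. Spread the remaining probability uniformly outside $B\times[0,1]$, with label $0$. Eq. (10) with $\eta=h$ vanishes there, and the density is at most $\rho$. Since $nq\le1/2$ and $Tq\ge c/m$, Eq. (12) proves the claim.

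(IV) Let $\mu$ be uniform and $f$ constant. Then $\mu(\hat g)$ estimates a Bernoulli mean with error at most $\Delta(\hat g)$. The minimax absolute error of that problem is at least $c/\sqrt n$. □

The constant in (I) is asymptotically exact. Predicting the sample mean of the labels has expected box error at most $1/4+1/(2\sqrt n)$, because $|\operatorname{Cov}(Y,\mathbb I_R)|\le1/4$.

A similar obstruction holds for coarse scores. For binary votes, take the middle layer of $\{0,1\}^{M-1}$ as sites, with $I^+=\{0\}$ and $I^-=\{1\}$. Eq. (12) gives error at least $1/8$ whenever $n\le\frac12\binom{M-1}{\lfloor(M-1)/2\rfloor}$. By Lemma 1 applied to the $3^M$ subcubes, an unrestricted learner has error $O(\sqrt{M/n})$.

### 4.3 Isotonic Audits

The audit used in Theorem 2 decreases in one score. Isotonic audits cause no such difficulty. This subsection makes no assumption on $f$ or $\mu$, and its constants are absolute. Let $\mathcal V_K\triangleq\{0,1/K,\dots,1\}$.

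**Theorem 3.** *Let $\mathcal A$ be a finite family of isotonic audits with $|\mathcal A|\ge2$, and let $K\ge1$ be an integer. For every $M$ and every distribution, the following hold.*

*(I) One can learn an isotonic function $\hat g$ with values in $\mathcal V_K$ such that*

$$\mathbb E\max_{\varphi\in\mathcal A}V_\varphi(\hat g)\le4/K+CK\sqrt{\log(K|\mathcal A|)/n}.$$

*(II) One can learn a randomized isotonic calibrator $\bar g$ with values in $\mathcal V_K$ such that*

$$\mathbb E\max_{\varphi\in\mathcal A}V_\varphi(\bar g)\le1/K+\sqrt{8\log|\mathcal A|/n}.$$

*Proof.* (I) Start from $g=0$. Suppose that some audit has empirical violation $\hat V_\varphi(g)>4/K$. For $\zeta\in\{0,1/K,\dots,(K-1)/K\}$, consider

$$g_\zeta(\mathbf s)=\operatorname{clip}\Big(\tfrac1K\big\lfloor Kg(\mathbf s)+\tfrac12\varphi(\mathbf s,g(\mathbf s))+\zeta\big\rfloor\Big).$$

This function is isotonic. To see this, let $\mathbf s\le\mathbf s'$. If $g(\mathbf s)=g(\mathbf s')$, use the isotonicity of $\varphi$. Otherwise $Kg$ increases by at least one, while $\varphi/2$ decreases by at most one.

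Before clipping, the increment is $u/K$, where $u=\lfloor\varphi/2+\zeta\rfloor\in\{-1,0,1\}$. The average of $u$ over $\zeta$ is $\lfloor K\varphi/2\rfloor/K$, which is within $1/K$ of $\varphi/2$. Clipping cannot increase squared loss. So the empirical Brier score changes on average by at most

$$-\hat V_\varphi(g)/K+3/K^2<-1/K^2.$$

Replace $g$ by the best $g_\zeta$ and repeat. After fewer than $K^2$ updates, all empirical violations are at most $4/K$. The output belongs to a set of at most $(K|\mathcal A|)^{K^2}$ functions that does not depend on the data. Hoeffding's maximal inequality over this set and $\mathcal A$ gives the bound.

(II) Let $w$ be a convex combination of the audits, and write $w_k=w(\mathbf s,k/K)$. Let $k$ be the first index with $w_k\le0$. Define

$$z(\mathbf s)=\begin{cases}0&\text{if }k=0,\\ k-1+\dfrac{w_{k-1}}{w_{k-1}+|w_k|}&\text{if }1\le k\le K,\\ K&\text{if there is no such index.}\end{cases}$$

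When $\mathbf s$ increases, $k$ cannot decrease. If $k$ stays fixed, $w_{k-1}$ cannot decrease and $|w_k|$ cannot increase. Hence $z$ is isotonic, and so is $g_w=\lfloor z+\zeta\rfloor/K$ for every $\zeta\in[0,1)$. Draw $\zeta$ uniformly.

In the first and last cases, $w(\mathbf s,g_w)(y-g_w)\le0$ for both labels $y$. In the middle case, $g_w\in\{(k-1)/K,k/K\}$ and $\mathbb E_\zeta w(\mathbf s,g_w)=0$. Therefore

$$\mathbb E_\zeta\big[w(\mathbf s,g_w)(y-g_w)\big]=\mathbb E_\zeta\big[w(\mathbf s,g_w)(k/K-g_w)\big]\le1/K.$$

Thus $V_w(g_w)\le1/K$, and Lemma 1 applies. □

Isotonic audits suffice for decision making. If a false positive costs $\theta$ and a false negative costs $1-\theta$, then declaring the positive class on an event $A$ has risk

$$r_\theta(A)\triangleq(1-\theta)\mathbb E[Y]+\mathbb E[(\theta-Y)\mathbb I_A].$$

**Corollary 1.** *Let $\epsilon_n=(\log(Mn)/n)^{1/4}$. There is an isotonic learner such that, for every distribution, both*

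$$\sup_{\theta}\big|\mu\big((f-\hat g)\,\mathbb I\{\hat g\ge\theta\}\big)\big|\qquad\text{and}\qquad\sup_{\theta,i,a}\big[r_\theta(\hat g\ge\theta)-r_\theta(S_i\ge a)\big]$$

*have expectation at most $C\epsilon_n$, where $\theta$ ranges over $[0,1]$. A randomized isotonic calibrator attains $C\epsilon_n^2$, with errors and risks averaged over its draw.*

*Proof.* Use half of the data to form, on every axis, the net of observed values and gaps. Take the audits $\pm\mathbb I\{p\ge v\}$ and $\mathbb I\{s_i\in H\}-\mathbb I\{p\ge v\}$, where $v\in\mathcal V_K$ and $H$ is an upper interval made of net intervals. There are $O(KMn)$ of them, and all are isotonic.

Each event $\{\hat g\ge\theta\}$ equals some $\{\hat g\ge v\}$, so the first kind of audit controls the first quantity. For $A=\{S_i\in H\}$, we have $(\hat g-\theta)(\mathbb I_A-\mathbb I\{\hat g\ge\theta\})\le0$. Hence

$$r_\theta(\hat g\ge\theta)-r_\theta(A)=\mu\big((f-\theta)(\mathbb I_A-\mathbb I\{\hat g\ge\theta\})\big)\le\mu\big((f-\hat g)(\mathbb I_A-\mathbb I\{\hat g\ge\theta\})\big),$$

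which is a violation of the second kind. Passing to arbitrary cutoffs $a$ costs at most the largest gap probability. Its expectation is at most $C\sqrt{\log(2M)/n}$, by the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. Apply Theorem 3 to the other half of the data, with $K=\lceil1/\epsilon_n\rceil$ in (I) and $K=n$ in (II). □

### 4.4 Passable Audits

For two scores, audits that depend on the prediction can also be handled without requiring them to be isotonic. For a $G\times G$ grid of boxes $Q$ and a finitely-valued $g$, the multicalibration error is

$$\operatorname{MC}(g)\triangleq\sum_{Q,v}\big|\mathbb E[(Y-v)\,\mathbb I\{\mathbf S\in Q,\ g(\mathbf S)=v\}]\big|.$$

**Theorem 4.** *For $M=2$ and every $G\times G$ grid, some isotonic learner satisfies $\sup_{\mathcal P_2}\mathbb E\operatorname{MC}(\hat g)\le C(G^2\log n/n)^{1/4}$.*

*Proof.* Let $\mathcal H$ consist of the isotonic $\mathcal V_K$-valued functions that, within each $Q$, are constant on the boxes of some product partition with at most $2K+1$ intervals per side. We first find $g\in\mathcal H$ with $\operatorname{MC}(g)\le3/(2K)$.

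Start from $h=h_0\triangleq\lfloor Kf\rfloor/K$ and modify $h$ on one grid box $Q$ at a time. For $\mathbf s\in Q$, put

$$\ell(\mathbf s)=\max\{h(\mathbf z):\mathbf z\le\mathbf s,\ \mathbf z\notin Q\},\qquad u(\mathbf s)=\min\{h(\mathbf z):\mathbf z\ge\mathbf s,\ \mathbf z\notin Q\},$$

with default values $0$ and $1$. Then $\ell\le h_0\le u$ on $Q$. As in Lemma 2, $\ell$ is the maximum of a function of $s_1$ and a function of $s_2$, both non-decreasing and $\mathcal V_K$-valued. Likewise $u$ is a minimum of two such functions. So $\ell$ and $u$ are constant on the boxes of one product partition with at most $2K+1$ intervals per side.

Among isotonic $\mathcal V_K$-valued functions on $Q$ that are constant on these boxes, let $g$ minimize $\int_Q(g-h_0)^2\,\mathrm d\mu$. Truncating $g$ to $[\ell,u]$ keeps it in this class and does not move it away from $h_0$. We may therefore assume $\ell\le g\le u$. Replacing $h$ by $g$ on $Q$ then preserves isotonicity on the square.

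Moving a whole level set of $g$ by $\pm1/K$ within $[0,1]$ also stays in the class on $Q$. Minimality gives

$$\Big|\int_{Q\cap\{g=v\}}(h_0-v)\,\mathrm d\mu\Big|\le\frac{\mu(Q\cap\{g=v\})}{2K}.$$

At $v=0$ and $v=1$, the missing direction follows from $0\le h_0\le1$. Since $|f-h_0|\le1/K$, processing all boxes yields the required member of $\mathcal H$.

Let $\hat g$ minimize the empirical version of $\operatorname{MC}$ over $\mathcal H$. Each member of $\mathcal H$ is constant on at most $G^2(2K+1)^2$ disjoint boxes $B$ that refine the grid. Apply Eq. (5) to the events $\{\mathbf S\in B,Y=y\}$ and sum by Cauchy–Schwarz. With probability at least $1-1/n$,

$$\operatorname{MC}(\hat g)\le\frac3{2K}+C\Big(GK\sqrt{L/n}+G^2K^2L/n\Big).$$

If $G^2L\le n$, take $K=\lceil(n/(G^2L))^{1/4}\rceil$. Otherwise the theorem is trivial. □

**Theorem 5.** *Let $\mathcal A$ be a finite family of continuous audits that contains $\pm1$ and $\pm p$.*

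*(I) If $M=2$, then $\mathcal A$ is passable.*

*(II) If $M\ge3$, then $\mathcal A$ is passable if and only if every member is isotonic.*

*Proof.* (I) Use Theorem 4 on the uniform grid with $G=\lceil n^{1/4}\rceil$. Replace $\mathbf s$ in each audit by the center of its grid box. Uniform continuity gives $V_\varphi(\hat g)\le\operatorname{MC}(\hat g)+o(1)$, uniformly over distributions.

(II) Sufficiency follows from Theorem 3(I) with $K=\lceil n^{1/4}\rceil$.

For necessity, suppose that $\varphi\in\mathcal A$ is not isotonic. After relabeling the coordinates, continuity gives $p_0\in(0,1)$, $a<b$, $\alpha>0$ and a nonempty open box $O\subset[0,1]^{M-1}$ such that

$$\varphi((\mathbf z,a),p_0)-\varphi((\mathbf z,b),p_0)\ge\alpha\qquad(\mathbf z\in O).$$

Use the construction of Theorem 2 with $T=n^2$ point sites in $O$, $q=1/T$, $I^+=\{a\}$, $I^-=\{b\}$ and $\delta=\min(p_0,1-p_0)$. Expectations below include the signs.

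Assume that a learner satisfies Eq. (3). Direct expansion gives

$$\mu\big((\hat g-p_0)^2\big)=p_0V_1(\hat g)+V_{-p}(\hat g)+\frac\delta T\sum_t\xi_t\big(\lambda_t^{\xi_t}(\hat g)-p_0\big).$$

By Eq. (11), each unseen site contributes a term with nonpositive conditional mean. At most $n$ sites are seen. Thus Eq. (3) implies $\mathbb E\,\mu((\hat g-p_0)^2)\to0$.

The function $\varphi(\mathbf s,p)(y-p)$ is bounded and uniformly continuous, so we may replace $\hat g$ by the constant $p_0$:

$$\mathbb EV_\varphi(\hat g)=\mathbb EV_\varphi(p_0)+o(1)\ge\delta\alpha/2+o(1).$$

This contradicts Eq. (3). □

## 5 Comparison

### 5.1 Model Comparison

Table 1 collects the box errors for fixed $M$. Its last column follows from Lemma 1, with the net of observed values and $g_w=\mathbb I\{w>0\}$. The matching lower bound is the argument of Theorem 2(IV), which does not use isotonicity.

| Classifiers | Score distribution | Best isotonic learner | Best unrestricted learner |
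|---|---|---|---|
| $M=2$ | arbitrary | $n^{-1/2}$ | $n^{-1/2}$ |
| $M\ge3$ | arbitrary | $1/4+o(1)$ | $n^{-1/2}$ |
| $M\ge3$ | density at most $\rho$, with $\rho>1$ | $n^{-1/(M-1)}$ | $n^{-1/2}$ |

Table 1: Minimax box error when $f\in\mathcal F$. Powers of $n$ are given up to logarithms.

The lower bounds apply to isotonic Bernstein polynomials of any data-dependent degree, and to every other model that is isotonic by construction. They come from ignorance of the score distribution. If $\mu$ were known, one could optimize $\mu(w\mathbb I_U)$ directly, and Lemma 1 would give an isotonic learner with error $C\sqrt{L/n}$ for every $M$.

### 5.2 Running Time

Each response of the learner in Theorem 1 is a maximum-weight closure problem on $n$ points, which reduces to a minimum cut [Picard, 1976]. Eq. (4) can be computed on a grid with $O(n^M)$ cells. The learner therefore runs in polynomial time for fixed $M$. The learners of Corollary 1 run in time polynomial in both $M$ and $n$. No efficiency claim is made for Theorem 4.

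## 6 Conclusions

When the true calibrating function is continuous and isotonic, requiring an isotonic output costs at most logarithmic factors in box error for two classifiers. For three or more classifiers it rules out any distribution-free rate, and under a density bound $\rho>1$ the optimal exponent is $1/(M-1)$. With three or more classifiers, the continuous audits that remain passable together with mean and slope calibration are exactly the isotonic ones.

The calibrators in Theorems 1 and 4 are piecewise constant. We have not shown that the same rates hold for smooth outputs, or that the exponent $1/4$ in Corollary 1 and Theorem 4 is optimal. These questions, and the exact logarithmic factors, are left for future work.
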